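# A SQUARE-ROOT LAW FOR GAUSSIAN MIXTURE VARIATIONAL INFERENCE WITH SMOOTH POTENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of components limits the accuracy of Gaussian mixture variational inference (VI), whichever optimizer is used. We bound this number for targets that may be multimodal, curved and singular. Suppose the potential has bounded second and fourth derivatives, and a sublevel set carrying nearly all the mass has the volume of $N$ cells at the smoothness scale. Then $O(N)$ isotropic components suffice, and we prove that $O(\sqrt N)$ full-covariance components suffice. The constants depend only on the dimension, the accuracy and the level of the set. We apply this law to tight families of posteriors with noise precision $n\to\infty$ in fixed dimension $d$. For analytic models with learning coefficient $\lambda$, it gives $n^{(d-2\lambda)/4}$ components up to logarithms. For concentration on a compact nondegenerate manifold of dimension $k$, the optimal number at small fixed error is $\Theta(n^{k/4})$. General log-concave components do no better, and Gaussians with commuting covariances need $\Theta(n^{k/2})$. For noncompact nondegenerate manifolds, the exponent $k/4$ is optimal exactly when the second fundamental form has full noncommutative rank somewhere. In the manifold case, $O(n^{k/4})$ exact trajectories of a Wasserstein-to-Fisher–Rao mean flow, started uniformly at random, produce an accurate mixture.

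## 1. Introduction

Posteriors in inverse problems and machine learning often concentrate near curved sets, because the data determine only some combinations of the parameters. Gaussian mixture VI fits such a target by minimizing the reverse Kullback–Leibler (KL) divergence over mixtures with $K$ components (Lambert et al., 2022; Arenz et al., 2023). Isotropic components are cheap to update (Petit-Talamon et al., 2025). Full covariances cost more, but each component can align with the target around it.

Wu, Lai, and Chen (2026) develop the second option. Their algorithm switches each component from Wasserstein to Fisher–Rao updates, and they prove descent and stationarity for it. On a Rosenbrock ridge with $K=40$, they report total variation error about $0.05$, against $0.48$ for an isotropic mixture. Stationarity does not explain this difference. It leaves open how accurate the best mixture is, and how much is gained by giving each component its own geometry.

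This paper shows that the gain is a square root in the number of components. For a circle of thickness $\delta$ the reason is visible: a ball inside the ring has diameter of order $\delta$, while an ellipse can have length of order $\sqrt\delta$. A general posterior has no such description, since its ridges may cross, pinch or change dimension. We prove that the same bound holds without any assumption on the set of minimizers.

Our contributions are the following.

- *Square-root law.* For potentials with bounded second and fourth derivatives, we prove an explicit bound on the optimal KL error for every $K$ and every dimension (Theorem 2.2). No convexity is assumed.
- *Singular posteriors.* For tight families of concentrating analytic posteriors in fixed dimension, we bound the number of components in terms of the learning coefficient $\lambda$. The best single Gaussian has negative evidence lower bound (ELBO) at most $(d/4+\lambda/2)\log n+O(1)$ (Theorem 3.2).
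- *Optimality.* For concentration on a compact nondegenerate manifold, we prove matching lower bounds at small fixed error. Without compactness, we give an exact curvature criterion for sharpness (Theorem 4.2).
- *A flow that attains the bound.* For nondegenerate manifolds, a continuous-time flow with exact derivatives builds an accurate mixture from $O(n^{k/4})$ uniform starting points (Theorem 5.1).

**Related work.** The closest results are those of Lu, Stuart, and Weber (2017). They analyze optimal Gaussian and Gaussian mixture approximations in the small-noise limit, for finitely many nondegenerate minimizers. Katsevich and Rigollet (2024) give rates for one Gaussian near a nondegenerate mode. Huix et al. (2024) bound the error of fixed-variance mixtures when the target is itself a continuous mixture of that form. We allow arbitrary sets of minimizers and track how $K$ grows with concentration.

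Watanabe (2009) identified the learning coefficient as the quantity that governs the evidence in singular models. Variational versions are known for mean-field families in normal-crossing coordinates (Bhattacharya et al., 2020) and for particular models (Wang and Yang, 2024). Our bound concerns Gaussians in the original coordinates.

The scaling $\delta\times\sqrt\delta$ is classical in convex approximation (Dudley, 1974). Berenfeld, Rosa, and Rousseau (2024) use Gaussians aligned with a smooth manifold for density estimation. Gressman (2019) relates affine curvature in higher codimension to invariant theory, and our curvature criterion follows that idea. Other borrowed tools are credited where they are used.

## 2. Gaussian mixture variational inference and the square-root law

**2.1. Problem setup.** Let $\pi=Z^{-1}e^{-V}$ be a density on $\mathbb R^d$. Write

$$\mathcal F(q):=\mathrm{KL}(q\|\pi),\qquad \mathcal E_K(\pi):=\inf_{q\in\mathcal Q^K_{\rm GM}}\mathcal F(q),$$

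where $\mathcal Q^K_{\rm GM}$ is the family of Gaussian mixtures with at most $K$ components. Let $\mathcal E_K^{\rm iso}$ be the infimum over mixtures with isotropic components. The negative ELBO is $\mathcal F(q)-\log Z$. We use $|\cdot|$ for both the Euclidean norm and Lebesgue measure.

**Assumption 2.1** (Smoothness). The potential $V$ is $C^4$ and normalized so that $V\ge0$. For some $\beta,M>0$ and all $x,h,v$,

$$\nabla^2V(x)\preceq\beta I,\qquad |\nabla^4V(x)[h,h,v,v]|\le M|h|^2|v|^2.$$

Fix a radius $R$ and a level $t\ge d$, and define

$$A:=\{x:|x|\le R,\ V(x)\le t\},\qquad L:=\beta+MR^2,\qquad N:=L^{d/2}|A|. \tag{2.1}$$

We assume $\pi(A)>0$. The number $N$ measures the volume of the credible set $A$ in cubes of side $L^{-1/2}$.

**2.2. Approximation with full covariances.**

**Theorem 2.2** (Square-root law). *Under Assumption 2.1, for every $K\ge1$ and $0<\eta\le1$,*

$$\mathcal E_K(\pi)\le\log\frac1{\pi(A)}+9\eta d+\log\left(1+\frac{(3t/d)^{d/4}}{\eta^d}\,\frac{\sqrt N}{K}\right). \tag{2.2}$$

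*The corresponding bound for isotropic components is*

$$\mathcal E^{\rm iso}_K(\pi)\le\log\frac1{\pi(A)}+\eta d+\log\left(1+\frac{1}{\eta^d}\,\frac NK\right). \tag{2.3}$$

If $\varepsilon\le1$ and $\pi(A)\ge e^{-\varepsilon/3}$, the choice $\eta=\varepsilon/(27d)$ gives error $\varepsilon$ as soon as $K\ge C(d,t,\varepsilon)\sqrt N$. The bound is also informative for one component in high dimension. If $t=O(d)$ and $\pi(A)\ge1/2$, then $\eta=1$ gives $\mathcal E_1\le\frac12\log(1+N)+O(d)$.

The mixture behind (2.2) is explicit. Its means are drawn from $\pi(\cdot\mid A)$. The component at $x\in A$ has covariance $\eta^2G(x)^{-1}$, where

$$G(x):=\nabla^2V(x)+2aI,\qquad a:=\sqrt{Mt}. \tag{2.4}$$

The number of components this construction needs is governed by $\int_A\sqrt{\det G}$. The next proposition controls that integral.

**Proposition 2.3** (Monotonicity at low energy). *Under Assumption 2.1, $G\succeq aI$ on $A$. The map $T(x):=\nabla V(x)+2ax$ satisfies*

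$$\langle T(x)-T(y),x-y\rangle\ge a|x-y|^2,\qquad |T(x)|\le\sqrt{6Lt}\qquad(x,y\in A).$$

*Consequently, $\int_A\det G$ is at most the volume of a ball of radius $\sqrt{6Lt}$.*

The first inequality holds even when $x$ and $y$ are separated by a high barrier. The square root in (2.2) then comes from the Cauchy–Schwarz inequality. Both results are proved in Appendix A.

## 3. Concentrating and singular posteriors

From now on, asymptotic statements are for fixed $d$ and $n\to\infty$. Implicit constants may depend on the model and the accuracy, but not on $n$ or $K$.

**Assumption 3.1** (Concentration). The function $\Phi\ge0$ is smooth and not identically zero. Its zero set $\mathcal M$ is nonempty, and $\Phi(x)\le Ce^{C|x|^2}$. The potentials $V_n\ge0$ are smooth and satisfy

$$c\,(n\Phi+|x|^2)-C\le V_n\le C\,(n\Phi+|x|^2+1) \tag{3.1}$$

for constants $c,C>0$. On each ball, the derivatives of $V_n$ up to order six are $O(n)$. The densities $\pi_n=Z_n^{-1}e^{-V_n}$ form a tight family.

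The bounds on $V_n$ hold for $V_n=n\Phi+|x|^2/2$. They also hold for an inverse problem with smooth forward map $F$, a Gaussian prior and data $F(x^\dagger)+n^{-1/2}\xi$, where the noise $\xi$ is fixed and $\Phi=|F-F(x^\dagger)|^2$. Integration near one zero of $\Phi$ gives $Z_n\gtrsim n^{-d/2}$. Tightness is therefore automatic when $\liminf_{|x|\to\infty}\Phi>0$.

Suppose $\Phi$ is real analytic, and let $B$ be a closed ball whose interior meets $\mathcal M$. Resolution of singularities gives

$$\int_Be^{-n\Phi}\asymp n^{-\lambda}(\log n)^{\ell-1} \tag{3.2}$$

for a rational $0<\lambda\le d/2$ and an integer $\ell\ge1$ (Watanabe, 2009; Lin, 2017). By (3.1) and tightness, $Z_n$ has this order for every sufficiently large $B$. The resulting $\lambda$ is the learning coefficient and $\ell$ is its multiplicity.

**Theorem 3.2** (Singular posteriors). *Suppose Assumption 3.1 holds and $\Phi$ is real analytic. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $n$ and all $K\ge1$,*

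$$\mathcal E_K(\pi_n)\le\varepsilon+\log\left(1+\frac{C_\varepsilon\,n^{(d-2\lambda)/4}(\log n)^{(\ell-1)/2}}{K}\right). \tag{3.3}$$

*In particular, the optimal negative ELBO of one Gaussian satisfies*

$$\mathcal E_1(\pi_n)-\log Z_n\le\left(\frac d4+\frac\lambda2\right)\log n+O(1). \tag{3.4}$$

The negative log evidence has leading term $\lambda\log n$, while the Bayesian information criterion charges $\frac d2\log n$. By (3.4), one full-covariance Gaussian closes at least half of this gap, whatever the singularities. Theorem 4.2(3) shows that the fraction one half cannot be improved in general. The proof of Theorem 3.2 is in Appendix B.

## 4. Optimality and the role of curvature

**Assumption 4.1** (Nondegenerate manifold). The zero set $\mathcal M$ is a smooth embedded submanifold without boundary, of dimension $1\le k<d$. The Hessian $\nabla^2\Phi$ has rank $d-k$ on $\mathcal M$.

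Here $\Phi\asymp\operatorname{dist}(\cdot,\mathcal M)^2$ on bounded sets. Hence (3.2) holds with $\lambda=(d-k)/2$ and $\ell=1$, without analyticity.

Let $\mathrm{II}_x$ be the second fundamental form of $\mathcal M$ at $x$. Its *noncommutative rank* is

$$r(x):=2k-\max\{\dim X+\dim Y:\ \mathrm{II}_x(X,Y)=0\},$$

where $X$ and $Y$ range over subspaces of the tangent space. Put $r:=\max_{x\in\mathcal M}r(x)\le k$. For a hypersurface, $r(x)$ is the number of nonzero principal curvatures.

Let $K_\varepsilon(n)$ be the least number of Gaussian components in a mixture with $\mathrm{KL}(q\|\pi_n)\le\varepsilon$. Define $K_\varepsilon^{\rm lc}(n)$ in the same way with arbitrary log-concave components. Define $K^{\rm com}_\varepsilon(n)$ with Gaussian components whose covariances commute. This last class contains isotropic, diagonal and shared-covariance mixtures.

**Theorem 4.2** (Optimal number of components). *Under Assumptions 3.1 and 4.1, the following hold for every sufficiently small fixed $\varepsilon>0$.*

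(1) ***Full covariances.*** *We have*

$$n^{r/4}\lesssim K^{\rm lc}_\varepsilon(n)\le K_\varepsilon(n)\lesssim n^{(2k+r)/12}.$$

*Thus $K_\varepsilon(n)\asymp n^{k/4}$ if and only if $r=k$. Every compact $\mathcal M$ has $r=k$.*

(2) ***Commuting covariances.*** *If $r=k$, then $K^{\rm com}_\varepsilon(n)\asymp n^{k/2}$.*

(3) ***Every budget.*** *If $r(x)=k$ for all $x\in\mathcal M$ and $\liminf_{|x|\to\infty}\Phi>0$, then, uniformly in $K\ge1$,*

$$\mathcal E_K(\pi_n)=\log\left(1+\frac{n^{k/4}}K\right)+O(1).$$

Part (2) quantifies the value of componentwise adaptation. When $r=k$, the best shared covariance needs the square of the number of components that separate covariances need, up to constants.

Part (3) applies to the spheres given by $\Phi(u,v)=(|u|^2-1)^2+|v|^2$ with $u\in\mathbb R^{k+1}$. It shows that Theorem 3.2 is sharp for each value $2\lambda\in\{1,\dots,d-1\}$. The proof is in Appendix C.

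## 5. A Wasserstein-to-Fisher–Rao construction

The construction in Section 2 draws the means from the target. We now replace those draws by trajectories of

$$\dot x_s=-\big(I+s\nabla^2V(x_s)\big)^{-1}\nabla V(x_s), \tag{5.1}$$

defined while $I+s\nabla^2V(x_s)\succ0$.

Consider a direction of curvature $b>0$. For $sb\ll1$, the motion is gradient descent, which is the Wasserstein mean equation of a narrow Gaussian. For $sb\gg1$, it is Newton's flow in the time $\log s$, which is the Fisher–Rao mean equation with equilibrated covariance. Each direction therefore switches geometry at its own time $1/b$.

Equation (5.1) is a Levenberg–Marquardt flow; see Attouch and Svaiter (2011) for such flows in the monotone setting. The Jacobian weights below follow the idea of randomize-then-optimize (Bardsley et al., 2014).

**Algorithm 1** (Mixture from uniform starts).

*Require:* the constants of (2.1) and (2.4), a scale $0<\eta\le1$, and a count $K$.

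1. Draw $K$ independent points uniformly from the centered ball of radius $\sqrt{3L/(2M)}$.
2. Run (5.1) from each point until $s_\star=1/(2a)$. Keep the endpoints $m_j$ that exist and lie in $A$.
3. Set $C_j=\eta^2G(m_j)^{-1}$ and $w_j\propto e^{-V(m_j)}/\det G(m_j)$.
4. Return $q=\sum_jw_j\mathcal N(m_j,C_j)$. If no point is kept, set $\mathcal F(q)=\infty$.

**Theorem 5.1** (Accuracy from uniform starts). *Under Assumption 2.1, every point of $A$ is the endpoint of exactly one trajectory from the starting ball. The output of Algorithm 1 satisfies*

$$-\log\mathbb E\,e^{-\mathcal F(q)}\le\log\frac1{\pi(A)}+9\eta d+\log\left(1+\frac{(17Lt/d)^{d/2}}{\eta^dK}\,\mathbb E_{\pi(\cdot|A)}\big[(\det G)^{-1/2}\big]\right). \tag{5.2}$$

*Now suppose Assumption 3.1 holds, and fix $\varepsilon,\gamma\in(0,1)$. Apply the algorithm to the truncation of $V_n$ in Appendix B, with suitable fixed $R,t,\eta$. For large $n$, it gives $\mathrm{KL}(q\|\pi_n)\le\varepsilon$ with probability at least $1-\gamma$. This requires $K=O(n^{k/4})$ under Assumption 4.1, and $K=O(n^{d/4})$ if $\Phi$ is real analytic.*

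For compact nondegenerate manifolds, the number of trajectories matches the lower bound of Theorem 4.2. The proof is in Appendix D.

## 6. Conclusions

For smooth potentials, full covariances replace the volume bound on the number of components by its square root. The bound is sharp on every compact nondegenerate manifold, and there it is attained by a flow from uniform starts.

The asymptotic results are for fixed dimension, and the constant in Theorem 2.2 at small error grows faster than exponentially in $d$. We have not determined the exact exponent for each singular model or for each manifold with $r<k$. Theorem 5.1 concerns the exact flow (5.1). Whether the discrete algorithm of Wu, Lai, and Chen (2026) reaches the same accuracy remains open.

## References

F. Agakov and D. Barber. An auxiliary variational method. *ICONIP*, 2004.

O. Arenz, P. Dahlinger, Z. Ye, M. Volpp, and G. Neumann. A unified perspective on natural gradient variational inference with Gaussian mixture models. *TMLR*, 2023.

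H. Attouch and B. F. Svaiter. A continuous dynamical Newton-like approach to solving monotone inclusions. *SIAM J. Control Optim.*, 49, 2011.

J. Bardsley, A. Solonen, H. Haario, and M. Laine. Randomize-then-optimize: A method for sampling from posterior distributions in nonlinear inverse problems. *SIAM J. Sci. Comput.*, 36, 2014.

C. Berenfeld, P. Rosa, and J. Rousseau. Estimating a density near an unknown manifold: A Bayesian nonparametric approach. *Ann. Statist.*, 52, 2024.

A. Bhattacharya, D. Pati, and S. Plummer. Evidence bounds in singular models: Probabilistic and variational perspectives. Preprint, 2020.

L. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, 1995.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *PNAS*, 75, 1978.

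M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.*, 52, 2004.

P. Gressman. On the Oberlin affine curvature condition. *Duke Math. J.*, 168, 2019.

M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inform. Theory*, 52, 2006.

T. Huix, A. Korba, A. Durmus, and E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*, 2024.

G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. *Comput. Complexity*, 27, 2018.

T. Jaakkola and M. Jordan. Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*, 1998.

A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Ann. Statist.*, 52, 2024.

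M. Lambert, S. Chewi, F. Bach, S. Bonnabel, and P. Rigollet. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.

S. Lin. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. *J. Algebraic Statistics*, 8, 2017.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30, 2007.

Y. Lu, A. Stuart, and H. Weber. Gaussian approximations for probability measures on $\mathbb R^d$. *SIAM/ASA J. Uncertain. Quantif.*, 5, 2017.

M. Petit-Talamon, M. Lambert, and A. Korba. Variational inference with mixtures of isotropic Gaussians. *NeurIPS*, 2025.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

C. Wang and Y. Yang. Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746, 2024.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

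J. Wu, Z. Lai, and Y. Chen. Switched Wasserstein and Fisher–Rao updates for Gaussian mixture variational inference. Preprint, 2026.

## Appendix

Appendix A proves the square-root law, and Appendix B transfers it to concentrating families. Appendix C proves the lower bounds and treats degenerate curvature. Appendix D analyzes the flow. In numerical factors such as $2\pi$, the symbol $\pi$ denotes the usual constant.

## Appendix A. Theory for the square-root law

**A.1. Monotonicity at low energy.** The following lemma is an explicit form of a consequence of the sum-of-squares decomposition of Fefferman and Phong (1978). We give a direct proof.

**Lemma A.1** (Semiconvexity of the square root). *Under Assumption 2.1, for all $x,y$,*

$$\nabla^2V(x)\succeq\frac{\nabla V(x)\nabla V(x)^\top}{2V(x)}-\sqrt{\frac{2MV(x)}3}\,I, \tag{A.1}$$

$$V(y)\ge V(x)+\langle\nabla V(x),y-x\rangle-\sqrt{\frac{MV(x)}6}\,|y-x|^2. \tag{A.2}$$

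*The fraction in (A.1) is read as zero when $V(x)=0$.*

*Proof.* It suffices to treat $V>0$, since we may add a positive constant and let it tend to zero. Fix $x$ and a unit vector $e$. Let $P(s)$ be the cubic Taylor polynomial of $V(x+se)$ at $0$, plus $Ms^4/24$. Then $P(s)\ge V(x+se)>0$ for all real $s$.

Pairing conjugate roots gives $P=|\zeta|^2$, where $\zeta$ is a complex quadratic with leading coefficient $\sqrt{M/24}$. Put $\omega=\zeta(0)/|\zeta(0)|$. We have $|\zeta(s)|\ge\operatorname{Re}(\bar\omega\zeta(s))$, with equality at $0$. Hence

$$(\sqrt P)''(0)\ge-|\zeta''|=-\sqrt{M/6}.$$

The functions $P(s)$ and $V(x+se)$ agree to second order at $0$, so $\nabla^2\sqrt V\succeq-\sqrt{M/6}\,I$ everywhere. Expanding this Hessian gives (A.1). For (A.2), use

$$V(y)-V(x)\ge2\sqrt{V(x)}\left(\sqrt{V(y)}-\sqrt{V(x)}\right)$$

and apply Taylor's theorem to $\sqrt V$. □

*Proof of Proposition 2.3.* On $A$, (A.1) gives $\nabla^2V\succeq-aI$, so $G\succeq aI$. For $x,y\in A$, add (A.2) to the same inequality with $x$ and $y$ exchanged. This gives

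$$\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge-a|x-y|^2,$$

which is the monotonicity claim.

The bound $0\le V(x-\nabla V(x)/\beta)\le V(x)-|\nabla V(x)|^2/(2\beta)$ gives $|\nabla V|^2\le2\beta t$ on $A$. Therefore $|T|\le\sqrt{2\beta t}+2R\sqrt{Mt}\le\sqrt{6Lt}$ on $A$.

The map $T$ is injective on $A$ and has derivative $G$, so the area formula gives $\int_A\det G=|T(A)|$. This last step is the Alexandrov–Bakelman–Pucci argument (Caffarelli and Cabré, 1995). □

**A.2. Variation of the local precision.** For arbitrary $y\in\mathbb R^d$, define $G(y)$ by taking $\nabla^2V(y)+2aI$ and raising every eigenvalue below $a$ to $a$. This agrees with (2.4) on $A$.

**Lemma A.2** (Comparison of precisions). *Let $x\in A$, $h\in\mathbb R^d$ and $\rho:=(h^\top G(x)h/t)^{1/2}$. Then*

$$V(x+h)+V(x-h)\le2V(x)+t(\rho^2+\rho^4/12), \tag{A.3}$$

$$e^{-3\rho}G(x)\preceq G(x+h)\preceq(1+4\rho+2\rho^2)G(x). \tag{A.4}$$

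*Proof.* Assume $h\ne0$. Since $G(x)\succeq aI$, we have $M|h|^2\le a\rho^2$ and $M|h|^4\le t\rho^4$. Taylor's theorem gives (A.3).

Apply (A.3) to $sh$ and use $V\ge0$. This gives $V(x+sh)\le2t(1+s^2\rho^2/4)^2$. Put $J_s:=\nabla^2V(x+sh)+2aI$. By (A.1) and Assumption 2.1,

$$J_s\succeq-\tfrac12a\rho^2s^2I,\qquad\|J_s-J_0-sJ_0'\|_{\rm op}\le\tfrac12a\rho^2s^2.$$

Hence $J_0+sJ_0'\succeq-a\rho^2s^2I$ for all $s$. The choice $s=-1/\rho$ gives $J_0'\preceq2\rho J_0$. The choice $s=1+1/\rho$ gives $J_0'\succeq-\frac\rho{1+\rho}J_0-a(\rho+\rho^2)I$. It follows that

$$\frac{J_0}{1+\rho}-a\left(\rho+\tfrac32\rho^2\right)I\preceq J_1\preceq\left(1+2\rho+\tfrac12\rho^2\right)J_0.$$

The matrix $G(x+h)$ dominates both $J_1$ and $aI$. The left inequality therefore gives

$$J_0\preceq(1+\rho)\left(1+\rho+\tfrac32\rho^2\right)G(x+h)\preceq e^{3\rho}G(x+h).$$

It also gives $J_1\succeq a(1-2\rho-\frac32\rho^2)I$. Raising the small eigenvalues of $J_1$ thus adds at most $a(2\rho+\frac32\rho^2)I$. Together with the right inequality, this proves (A.4). □

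**A.3. Random mixtures.** The next lemma combines the soft-covering argument of information theory (Hayashi, 2006) with an auxiliary reverse kernel (Agakov and Barber, 2004).

**Lemma A.3** (Covering). *Let $V\ge0$ be continuous. Let $A$ be any bounded measurable set with $\pi(A)>0$, and put $\mu=\pi(\cdot\mid A)$. Let $(q_y)_{y\in\mathbb R^d}$ be a measurable family of Gaussian densities, where $q_y$ has mean $y$ and the covariances are bounded above and below for $y\in A$. Suppose*

$$\mathbb E_{Y\sim q_x}\left[V(Y)-V(x)+\log_+\frac{q_x(Y)}{q_Y(x)}\right]\le\kappa\qquad(x\in A). \tag{A.5}$$

*Let $X_1,\dots,X_K$ be independent with a common law that has density $\nu$ on $A$. Suppose $\omega:=\mu/\nu$ is bounded on $A$, and set $\omega=0$ elsewhere. Let $q\propto\sum_j\omega(X_j)q_{X_j}$, with $\mathcal F(q)=\infty$ if the sum vanishes. Then*

$$-\log\mathbb E\,e^{-\mathcal F(q)}\le\log\frac1{\pi(A)}+\kappa+\log\left(1+\frac1K\int_A\omega(x)q_x(x)\,dx\right). \tag{A.6}$$

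*Proof.* Put $\hat q=K^{-1}\sum_j\omega(X_j)q_{X_j}$ and $\bar q=\mathbb E\hat q=\int q_x\,\mu(x)\,dx$. Let $X\sim\mu$ and $Y\sim q_X$. By symmetry among the indices, and Jensen's inequality over $X_2,\dots,X_K$,

$$\mathbb E\int\hat q\log\frac{\hat q}\pi\le\mathbb E\log\frac{\omega(X)q_X(Y)/K+\bar q(Y)}{\pi(Y)}.$$

The variable

$$\Xi:=\frac{\bar q(Y)\,q_Y(X)}{\mu(X)\,q_X(Y)}$$

has expectation at most one. Also $q_X(Y)\le q_X(X)$, and $\log(\mu(X)/\pi(Y))=V(Y)-V(X)-\log\pi(A)$. By (A.5), the preceding bound is at most

$$\log\frac1{\pi(A)}+\kappa+\mathbb E\log\left(\frac{\omega(X)q_X(X)}{K\mu(X)}+\Xi\right).$$

By Jensen's inequality, this is at most the right side of (A.6).

Finally, let $S=\int\hat q$, so that $\mathbb ES=1$. Jensen's inequality under the probability measure $S\,d\mathbb P$ gives

$$\mathbb E\int\hat q\log\frac{\hat q}\pi=\mathbb E\big[S(\mathcal F(q)+\log S)\big]\ge-\log\mathbb E\,e^{-\mathcal F(q)}.\qquad\square$$

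*Proof of Theorem 2.2.* Take $q_y=\mathcal N(y,\eta^2G(y)^{-1})$. For $x\in A$, write $Y=x+\eta G(x)^{-1/2}\xi$ with $\xi$ standard normal. Then $\rho=\eta|\xi|/\sqrt t$ in Lemma A.2. We use $t\ge d$, $\mathbb E|\xi|^3\le\sqrt3\,d^{3/2}$ and $\mathbb E|\xi|^4\le3d^2$.

By (A.3) and symmetry, $\mathbb EV(Y)-V(x)\le\eta^2d/2+\eta^4d/8\le\eta d$. By (A.4),

$$\mathbb E\log_+\frac{q_x(Y)}{q_Y(x)}\le\mathbb E\left[\tfrac32d\rho+(2\rho+\rho^2)|\xi|^2\right]\le\left(\tfrac32+2\sqrt3+3\right)\eta d\le8\eta d.$$

Thus (A.5) holds with $\kappa=9\eta d$.

A ball of radius $s$ has volume at most $(2\pi es^2/d)^{d/2}$. Cauchy–Schwarz and Proposition 2.3 give

$$\int_Aq_x(x)\,dx=\frac{\int_A\sqrt{\det G}}{(2\pi\eta^2)^{d/2}}\le\frac{|A|^{1/2}(12\pi eLt/d)^{d/4}}{(2\pi\eta^2)^{d/2}}\le\frac{(3t/d)^{d/4}}{\eta^d}\sqrt N.$$

Apply Lemma A.3 with $\nu=\mu$. Some realization of $q$ satisfies (2.2).

For (2.3), take $q_y=\mathcal N(y,\eta^2I/\beta)$. This kernel is symmetric, so (A.5) holds with $\kappa=\eta^2d/2$. Moreover $\int_Aq_x(x)\,dx\le\eta^{-d}N$. □

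## Appendix B. Proofs for concentrating posteriors

The argument uses Assumption 3.1 and (3.2) only. It therefore also applies under Assumption 4.1.

*Choice of the credible set.* Fix $\tau>0$. By tightness, choose $R$ so that the mass outside the centered ball $B_R$ is uniformly as small as we wish. By (3.1) and (3.2),

$$\pi_n(B_R\cap\{V_n>t\})\le\frac{e^{-t/2}}{Z_n}\int_{B_R}e^{-V_n/2}\le C_Re^{-t/2}.$$

We can therefore fix $R$ and $t\ge d$ so that $A_n:=B_R\cap\{V_n\le t\}$ satisfies

$$\log\frac1{\pi_n(A_n)}\le\tau,\qquad |A_n|\le e^tZ_n. \tag{B.1}$$

*Truncation.* Let $0\le\chi\le1$ be smooth, compactly supported and equal to one on $B_{R+1}$. The truncated potential

$$\widetilde V_n:=\chi V_n+(1-\chi)|x|^2$$

satisfies Assumption 2.1 with $\beta=M=C_Rn$. It has the same set $A_n$ as $V_n$. Write $\tilde\pi_n\propto e^{-\widetilde V_n}$.

Let $q$ be any Gaussian mixture with means in $A_n$ and covariances $O(n^{-1/2})$. The two potentials agree on $A_n$, so

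$$\mathrm{KL}(q\|\pi_n)+\log\pi_n(A_n)=\mathrm{KL}(q\|\tilde\pi_n)+\log\tilde\pi_n(A_n)+\mathbb E_q[V_n-\widetilde V_n]. \tag{B.2}$$

The last term is at most $\mathbb E_q[V_n\mathbf 1_{|x|>R+1}]$. By the growth bound on $\Phi$ and Gaussian tails, this is $O(ne^{-c\sqrt n})$, uniformly in $q$.

*Proof of Theorem 3.2.* Apply Theorem 2.2 to $\widetilde V_n$. Here $L\asymp n$, and $N\lesssim n^{d/2}Z_n$ by (B.1). The constructed mixture has means in $A_n$ and covariances at most $a^{-1}I=O(n^{-1/2})$. Choose $\tau$ and $\eta$ with $\tau+9\eta d<\varepsilon$. For large $n$, (B.2) gives

$$\mathcal E_K(\pi_n)\le\varepsilon+\log\left(1+C_\varepsilon\sqrt{n^{d/2}Z_n}\,/K\right),$$

which is (3.3). Since $n^{d/2}Z_n\gtrsim1$, the case $K=1$ gives

$$\mathcal E_1(\pi_n)-\log Z_n\le\tfrac d4\log n-\tfrac12\log Z_n+O(1).$$

This implies (3.4). □

The same argument applied to (2.3) shows that $O(n^{d/2}Z_n)$ isotropic components reach any fixed accuracy.

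## Appendix C. Proofs for optimality and curvature

Throughout this appendix, $\mathcal F=\mathrm{KL}(\cdot\|\pi_n)$, $Z_n\asymp n^{-(d-k)/2}$, and $\mathsf H(p):=-\int p\log p$.

Near a point of $\mathcal M$, choose orthonormal coordinates $x=(u,v)\in\mathbb R^k\times\mathbb R^{d-k}$ in which $\mathcal M$ is a graph $v=f(u)$. Locally $\Phi\asymp|\Psi|^2$, where $\Psi(u,v):=f(u)-v$. The second fundamental form equals $\nabla^2f(u)$ up to linear isomorphisms of the tangent and normal spaces.

We use two published facts.

- **(F1)** Let $Q_i$ be real $k\times k$ matrices. Suppose $2k-r$ is the largest value of $\dim X+\dim Y$ over subspaces with $y^\top Q_ix=0$ for all $i$, $x\in X$ and $y\in Y$. Then, for some $D\ge1$, there are real $D\times D$ matrices $\Lambda_i$ such that $\sum_i\Lambda_i\otimes Q_i$ has rank $rD$ (Fortin and Reutenauer, 2004; Ivanyos et al., 2018).
- **(F2)** There is $c_d>0$ such that every log-concave density on $\mathbb R^d$ with mean zero and identity covariance is at most $1/c_d$ everywhere and at least $c_d$ on $B_{1/9}$ (Lovász and Vempala, 2007, Theorem 5.14).

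**C.1. Entropy of one component.**

**Lemma C.1** (Curvature limits entropy). *Each $x_0\in\mathcal M$ is the center of a ball $B$ with the following property. For every $\alpha>0$ there is $C$ such that every log-concave density $p$ with $p(B)\ge\alpha$ satisfies*

$$\mathsf H(p)\le\left(\frac{d-k}2+\frac{r(x_0)}4\right)\log\mathbb E_p\Phi+C.$$

*Proof.* Write $r_0=r(x_0)$, and take $\Lambda_i$ from (F1) for the Hessians $\nabla^2f_i$ at $x_0$. Choose $B$ so small that the following holds. Whenever $\bar Q$ is an average of $\nabla^2f$ over $B$, the $r_0D$ largest singular values of $\sum_i\Lambda_i\otimes\bar Q_i$ exceed a fixed positive constant.

Let $p'=p(\cdot\mid B)$. This density is log-concave; call its mean $m$ and its covariance $\Sigma$. By (F2) and the Gaussian maximum-entropy bound, $\mathsf H(p)\le C-\log\|p\|_\infty$. Also $\|p\|_\infty\ge\alpha\|p'\|_\infty\ge\alpha e^{-\mathsf H(p')}$. Hence $\mathsf H(p)\le\mathsf H(p')+C$.

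Put $\delta^2=\mathbb E_{p'}|\Psi|^2\le C\,\mathbb E_p\Phi$. Let $S\succ0$ be the square root of the covariance of $u$ under $p'$. The map $(u,v)\mapsto(u,\Psi)$ preserves volume. Subadditivity of entropy therefore gives

$$\mathsf H(p')\le\log\det S+(d-k)\log\delta+C. \tag{C.1}$$

It remains to bound $\det S$. Fix a smooth probability density $\psi$ with compact support inside $B_{1/9}$, and put $g(z)=\Psi(m+\Sigma^{1/2}z)$. By (F2), the points $m+\Sigma^{1/2}z$ with $|z|<1/9$ lie in $B$, and $\int_{B_{1/9}}|g|\le C\delta$. Two integrations by parts give

$$\left\|\int\psi\,\nabla^2g_i\right\|=\left\|\int g_i\,\nabla^2\psi\right\|\le C\delta.$$

The left side equals $\|\Sigma^{1/2}P^\top\bar Q_iP\Sigma^{1/2}\|$, where $P$ is the projection onto $u$ and $\bar Q$ is an average of $\nabla^2f$ over $B$. We can write $P\Sigma^{1/2}=SO$ with $OO^\top=I_k$. Thus $\|S\bar Q_iS\|\le C\delta$.

Now use the factorization

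$$\sum_i\Lambda_i\otimes\bar Q_i=(I\otimes S^{-1})\Big(\sum_i\Lambda_i\otimes S\bar Q_iS\Big)(I\otimes S^{-1}).$$

The product of the $r_0D$ largest singular values is submultiplicative. If $s_1\le\dots\le s_k$ are the eigenvalues of $S$, we obtain

$$c\le(s_1\cdots s_{r_0})^{-2D}(C\delta)^{r_0D}.$$

The remaining $s_i$ are at most the diameter of $B$. Hence $\det S\le C\delta^{r_0/2}$, and (C.1) completes the proof. □

**C.2. Lower bounds for mixtures.** Suppose a density satisfies

$$\mathsf H(p)\le\left(\tfrac{d-k}2+b\right)\log\mathbb E_p\Phi+C \tag{C.2}$$

for some $b\ge0$. Put $z=n\,\mathbb E_p\Phi$. If $z=\infty$, then $\mathcal F(p)=\infty$. Otherwise (3.1) gives

$$\mathcal F(p)\ge cz-\left(\tfrac{d-k}2+b\right)\log z+b\log n-C\ge b\log n-C'. \tag{C.3}$$

For any mixture $q=\sum_{j\le K}w_jq_j$, the inequalities $w_jq_j\le q$ give the bound of Jaakkola and Jordan (1998):

$$\sum_jw_j\mathcal F(q_j)\le\mathcal F(q)+\log K. \tag{C.4}$$

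**Lemma C.2** (Counting components). *Let $B$ be a ball centered on $\mathcal M$. Consider a class of densities such that, for each $\alpha>0$, (C.2) holds uniformly over its members with $p(B)\ge\alpha$. There are $\varepsilon_0,c>0$ such that, for large $n$, every mixture from this class with $\mathcal F(q)\le\varepsilon_0$ has at least $cn^b$ components.*

*Proof.* Since $\int_Be^{-V_n}\asymp Z_n$, there is $\alpha>0$ with $\pi_n(B)\ge3\alpha$ for large $n$. Take $\varepsilon_0=2\alpha^2$. Pinsker's inequality gives $q(B)\ge2\alpha$. The components with $q_j(B)\ge\alpha$ therefore have total weight at least $\alpha$.

Let $q'$ be their normalized mixture. Apply (C.4) to the split of $q$ into $q'$ and the rest, and then to $q'$ itself. With (C.3), this gives

$$b\log n-C'-\log K\le\mathcal F(q')\le(\varepsilon_0+\log2)/\alpha.\qquad\square$$

*Proof of Theorem 4.2.* (1) Apply Lemmas C.1 and C.2 at a point with $r(x_0)=r$. This gives the lower bound. For $r=k$, the upper bound follows from Appendix B. For $r<k$, it is proved in Appendix C.3.

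If $\mathcal M$ is compact, take a point $x$ of $\mathcal M$ farthest from the origin. The radial component of $\mathrm{II}_x$ is definite there. So $\mathrm{II}_x(X,Y)=0$ forces $X\cap Y=\{0\}$, and $r(x)=k$.

(2) The upper bound is the isotropic bound of Appendix B. For the lower bound, note that commuting covariances share an orthonormal eigenbasis $e_1,\dots,e_d$, which may depend on $n$.

The set $\{r(x)=k\}$ is open in $\mathcal M$, by compactness of Grassmannians. Take a graph patch inside it. A fixed vector $e=(e',e'')\ne0$ cannot be tangent on an open subset of this patch. Otherwise, differentiating $\nabla f(u)e'=e''$ would give $\nabla^2f[e',\cdot]=0$ with $e'\neq0$, and hence $r(x)<k$. Each tangency set is thus closed and nowhere dense in the patch. So the patch contains a point at which no $e_i$ is tangent.

On a small ball $B$ around this point, each $e_i$ has a coordinate $\Psi_j$ with $|\partial_{e_i}\Psi_j|\ge c$. The same ball works for all nearby bases. By compactness of the orthogonal group, finitely many balls serve all bases, with uniform constants.

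Every line in direction $e_i$ meets $B\cap\{\Phi\le s^2\}$ in a set of length at most $Cs$. Let $p$ be a Gaussian with principal axes $e_i$, standard deviations $\sigma_i$, and $p(B)\ge\alpha$. Take $s^2=2\mathbb E_p\Phi/\alpha$. Markov's inequality gives

$$\alpha/2\le p(B\cap\{\Phi\le s^2\})\le Cs/\sigma_i\qquad(1\le i\le d).$$

Hence $\mathsf H(p)\le\frac d2\log\mathbb E_p\Phi+C$. This is (C.2) with $b=k/2$, and Lemma C.2 applies to each of the finitely many balls.

(3) Appendix B gives the upper bound. Here $\mathcal M$ is compact, so we can cover it by $J$ open balls from Lemma C.1. Outside their union, $\Phi\ge c$.

If a Gaussian $p$ gives mass at least $1/(2J)$ to one of the balls, then (C.3) gives $\mathcal F(p)\ge\frac k4\log n-C$. Otherwise $\mathbb E_p\Phi\ge c/2$. Since $c\,\mathbb E_p|x|^2-\mathsf H(p)$ is bounded below, (3.1) then gives $\mathcal F(p)\ge c'n-C\log n$.

By (C.4), $\mathcal E_K\ge\max\{0,\frac k4\log n-\log K-C\}$. This is the required lower bound. □

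**C.3. The upper bound for degenerate curvature.** Assume $r<k$, and put $\delta=n^{-1/2}$. We apply Lemma A.3 directly to $V_n$, with longer components.

*Step 1: directions.* At each point of a chart, choose $X,Y\subset\mathbb R^k$ with $\nabla^2f[X,Y]=0$ and $\dim X+\dim Y=2k-r$. By symmetry, $U:=X\cap Y$ and $W:=X+Y$ satisfy

$$U\subset W,\qquad\nabla^2f[U,W]=0,\qquad\dim U+\dim W=2k-r. \tag{C.5}$$

Let $P_1,P_2,P_3$ be the orthogonal projections onto $U$, $W\cap U^\perp$ and $W^\perp$.

The conditions (C.5) are semialgebraic in the Hessian and the projections. A semialgebraic relation has a semialgebraic selection, and that selection is $C^1$ on each cell of a finite partition into submanifolds (van den Dries, 1998, Chapters 6 and 7). Its domain is therefore a countable union of compact sets on which it is Lipschitz.

Pull these sets back by $\nabla^2f$ and use inner regularity. We obtain finitely many disjoint compact pieces $\mathcal M_j\subset\mathcal M$, each inside one chart, on which the $P_i$ are Lipschitz. They cover $\mathcal M\cap B_{R+1}$ except for a set of arbitrarily small $k$-dimensional volume.

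The set $A_n$ of (B.1) lies within distance $C\delta$ of $\mathcal M$, and $\pi_n\le C\delta^{-(d-k)}$. Let $A_n'$ consist of the points of $A_n$ whose nearest point on $\mathcal M$ lies in some $\mathcal M_j$. In tubular coordinates, $\pi_n(A_n\setminus A_n')$ is at most a constant times the omitted volume. We can thus arrange $\log(1/\pi_n(A_n'))\le2\tau$.

*Step 2: components.* Extend each chart function $f$, from a neighborhood of its piece, to a smooth compactly supported function. Given $y\in\mathbb R^d$, use the chart of a nearest piece and write $y=(u,v)$. Evaluate the $P_i$ at a point $\bar u$ nearest to $u$ in the projection of that piece, breaking ties measurably. For $h=(h',h'')$, define

$$D_y:=\delta^{-1/3}P_1+\delta^{-1/2}P_2+\delta^{-2/3}P_3,\qquad\|h\|_y^2:=|D_yh'|^2+\delta^{-2}|h''-\nabla f(u)h'|^2.$$

Let $q_y(y+h)\propto\exp(-\|h\|_y^2/(2\eta^2))$. By (C.5), $\det D_y=\delta^{-(2k+r)/6}$. So all the $q_y$ have the same normalizing constant. Since $|A_n'|\lesssim\delta^{d-k}$,

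$$\int_{A_n'}q_x(x)\,dx\le C\eta^{-d}\,n^{(2k+r)/12}. \tag{C.6}$$

*Step 3: the condition (A.5).* Let $x=(u,v)\in A_n'$ and $\rho=\|h\|_x$. Then $|u-\bar u|\le C\delta$ and $|h|\le C\delta^{1/3}\rho$. By (C.5),

$$|\nabla^2f(u)[h',h']|\le C\delta\rho^2. \tag{C.7}$$

There is a constant $c_0>0$ such that $x$ and $x+h$ use the same chart whenever $|h|\le c_0$. In that case $\|D_{x+h}-D_x\|\le C\delta^{-2/3}(|h'|+\delta)$. Taylor's theorem and (C.7) also give

$$|(\nabla f(u+h')-\nabla f(u))h'|\le C\delta(\rho^2+\rho^3).$$

Therefore

$$\|h\|_{x+h}\le\rho+C(\delta^{2/3}\rho+\rho^2+\rho^3). \tag{C.8}$$

Next put $g(s)=V_n(x+sh/\rho)$. For $|s|\le1$, (C.7) gives $|\Psi(x+sh/\rho)|\le C\delta$, so $0\le g(s)\le C$ by (3.1). Moreover $|g^{(6)}(s)|\le Cn\delta^2=C$ as long as $|sh/\rho|\le c_0$. The Taylor polynomial of $g$ of degree five is thus bounded on $[-1,1]$, and so its coefficients are bounded. For $|h|\le c_0$, this gives

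$$V_n(x+h)-V_n(x)\le C(\rho+\rho^6). \tag{C.9}$$

Under $q_x$ we have $\rho=\eta|\xi|$, with $\xi$ standard normal. By (C.8) and (C.9), the event $|h|\le c_0$ contributes at most $C\eta+o(1)$ to (A.5), where $C$ does not depend on $\eta\le1$. On the complement, the integrand is at most $C_\eta ne^{C|h|^2}$. Since $h$ has covariance $O(n^{-1/3})$, the complement contributes $o(1)$.

Choose $\tau$ small, then $\eta$ small. Lemma A.3 with $\nu=\mu$ and (C.6) give $K_\varepsilon(n)\lesssim n^{(2k+r)/12}$. □

## Appendix D. Theory for the flow

*Proof of Theorem 5.1.* Along (5.1), the quantity $z:=x_s+s\nabla V(x_s)$ is constant. A trajectory that ends at $x$ must therefore start at $z=T(x)/(2a)$. For $x\in A$, this point lies in the starting ball, by Proposition 2.3.

We show that the trajectory exists by solving (5.1) backward from $(x,s_\star)$. While $s\sqrt{MV(x_s)}<1$, (A.1) gives

$$I+s\nabla^2V\succeq\left(1-\sqrt{2/3}\right)I+\frac{s\,\nabla V\nabla V^\top}{2V}.$$

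Hence $\Gamma_s:=s\,\nabla V^\top(I+s\nabla^2V)^{-1}\nabla V$ lies between $0$ and $2V$. It follows that

$$\frac{d}{ds}\big(s^2V(x_s)\big)=s(2V-\Gamma_s)\ge0,\qquad\frac d{ds}\frac{|x_s-z|^2}2=\Gamma_s\ge0.$$

At $s_\star$ we have $s\sqrt{MV}\le1/2$, and the first inequality preserves this bound backward in time. The second inequality keeps $x_s$ bounded. The solution stays in a compact subset of the domain of (5.1), so it extends to $s=0$, where $x_0=z$.

By the area formula, the endpoint of a uniformly started trajectory has the following density on $A$:

$$\nu(x)=\frac{\det G(x)}{|B_{\sqrt{6Lt}}|}.$$

The weights of Algorithm 1 are thus proportional to $\omega=\mu/\nu$. Moreover,

$$\int_A\omega(x)q_x(x)\,dx=\frac{|B_{\sqrt{6Lt}}|}{(2\pi\eta^2)^{d/2}}\,\mathbb E_\mu\big[(\det G)^{-1/2}\big]\le\frac{(6eLt/d)^{d/2}}{\eta^d}\,\mathbb E_\mu\big[(\det G)^{-1/2}\big].$$

Assign each discarded trajectory a point outside $A$. Lemma A.3 with $\kappa=9\eta d$ then gives (5.2).

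Now apply this bound to $\widetilde V_n$, for which $L\asymp n$ and $a\asymp\sqrt n$. Since $\det G\ge a^d$, the last term of (5.2) is at most $\log(1+Cn^{d/4}/K)$.

Under Assumption 4.1 we can say more. Let $x\in A_n$, and let $h$ be normal to $\mathcal M$ at the point nearest to $x$, with small fixed length $c_1$. For large $n$, (3.1) and Taylor's theorem give

$$cnc_1^2-C\le\widetilde V_n(x+h)\le2t+h^\top\nabla^2\widetilde V_n(x)h+Mc_1^4/12.$$

Since $M=O(n)$, a small enough $c_1$ shows that $G(x)$ has $d-k$ eigenvalues of order at least $n$. The others are at least $a$, so $\det G\gtrsim n^{d-k/2}$. The last term of (5.2) is then at most $\log(1+Cn^{k/4}/K)$.

In either case, choose $\tau$ and $\eta$ small, and let $K$ be a large multiple of the stated power of $n$. For large $n$, (B.1) and (B.2) give

$$\mathbb E\big[1-e^{-\mathrm{KL}(q\|\pi_n)}\big]\le\gamma\,(1-e^{-\varepsilon}).$$

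Markov's inequality completes the proof. □
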